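# AN EXACT PENALTY FUNCTION FOR DEFINABLE NONSMOOTH PROGRAMS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty function of Huyer and Neumaier uses an extra variable $\varepsilon$ as both penalty and smoothing parameter. They excluded Kuhn–Tucker points with $\varepsilon>0$ for smooth programs satisfying the Mangasarian–Fromovitz condition, and left the nonsmooth case open. We exclude such points for all programs and smoothings definable in an o-minimal structure, provided that nearly feasible points and their objective values are bounded. No constraint qualification, Lipschitz continuity, or gradient consistency is required. In return, the penalty function must be confined to small constraint violations and small $\varepsilon$, the term penalizing $\varepsilon$ must be steep enough, and the smoothing parameter must vanish fast enough with $\varepsilon$. The last requirement can be dropped under a growth condition, but not in general. For feasible programs satisfying a semicontinuity condition, the local and global minimizers of the program and of the penalty function also agree.

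**Key words.** exact penalty function, nonsmooth optimization, regularization, constraint qualification, o-minimal structure

**AMS subject classification.** 90C30

## 1. Introduction

An exact penalty function turns a constrained program into a single problem with simple bounds and the same minimizers. If that problem is to be solved by a local method, it should also be free of infeasible stationary points.

Huyer and Neumaier [10] constructed a penalty function $f_\sigma(x,\varepsilon)$ in which the variable $\varepsilon$ governs both a quadratic penalty and the regularization of nonsmooth data. For smooth data satisfying the Mangasarian–Fromovitz condition near the feasible set, they showed that there is no Kuhn–Tucker point with $\varepsilon>0$ when $\sigma$ is large [10, Theorem 2.1]. For Lipschitz data, they showed that a regular local solution $x^*$ gives a local minimizer $(x^*,0)$ [10, Theorem 5.3]. They suggested that the first theorem might have a nonsmooth analogue. They also listed regularizations of step functions, to which neither theorem applies.

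Variants of this function were studied in [13, 15]. The most complete theory known to us is due to Dolgopolik. He proved local exactness under metric subregularity and characterized exactness by calmness [3], reduced it to exactness of the $l_1$ penalty function [4], and gave abstract criteria for the absence of infeasible stationary points [5]. For subanalytic data, it goes back to Warga [16] and Dedieu [2] that fractional powers of the constraint violation give exact penalties without constraint qualifications; see [11] for unbounded feasible sets. Those two classical results concern minimizers of unregularized functions. Smoothing methods are usually analyzed under gradient consistency [1], which Schechtman [14] established almost everywhere for definable smoothings of continuous functions. This does not exclude spurious stationary points, which may accumulate on the exceptional set.

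We treat definable programs with arbitrary definable regularizations. Under a boundedness assumption, and with the constraint violation and $\varepsilon$ confined to a sufficiently small range, we obtain a penalty function that

- has Kuhn–Tucker residual at least 1 wherever it is finite and $\varepsilon>0$, even for degenerate or discontinuous data,
- has the same local and global minimizers as the program, if the program is feasible and a semicontinuity condition holds,
- is the function of [10] itself, with a sufficiently steep term in $\varepsilon$, if the regularization satisfies a growth condition, and
- is given by one formula for all data definable in $\mathbb R_{\rm an,exp}$, a structure containing all recipes of [10].

The admissible ranges depend on the problem, and we give no effective bounds for them.

For unregularized data, the natural tool would be the Kurdyka–Łojasiewicz inequality [12]. It is not uniform in the smoothing parameter, however, and a regularization can create infeasible local minimizers arbitrarily close to the feasible set. Our main step is a substitute: if the smoothing vanishes fast enough, the squared violation at nearly stationary points is either $O(\varepsilon)$ or bounded away from zero. The proof borrows differentiation along definable curves from Kurdyka [12] and the counting of nearly critical values from Yomdin [17].

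Section 2 defines the penalty function. Section 3 gives an elementary nonsmooth extension of [10, Theorem 2.1] that needs no definability and keeps the original term in $\varepsilon$. Section 4 studies critical values, and section 5 proves the main theorem. Section 6 gives examples, one of which shows that the literal nonsmooth analogue of [10, Theorem 2.1] is false.

**Notation.** Norms without a subscript are Euclidean, and the subscripts $x,\varepsilon,\mu,p$ denote partial derivatives. Boxes are nonempty, closed, and possibly unbounded. A *gauge* is a continuous function on an interval $[0,a]$ that vanishes at $0$ and has a continuous positive derivative on $(0,a]$.

## 2. The penalty function

Given boxes $X\subseteq\mathbb R^n$ and $C\subseteq\mathbb R^m$, consider
$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad F(x)\in C. \tag{2.1}$$
This covers equations and inequalities. We write $\Omega$ for the feasible set, $N(x)$ for the normal cone of $X$ at $x$, $\pi$ for the projection onto $C$, and $d(y)=\|y-\pi(y)\|$. The function $d^2/2$ has the continuous gradient $y-\pi(y)$.

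A *regularization* consists of functions $f(x,\mu)$ and $F(x,\mu)$ that are continuously differentiable on an open neighborhood of $X\times(0,\varepsilon_0]$ in $\mathbb R^n\times(0,\infty)$. We put $f(x,0)=f(x)$ and $F(x,0)=F(x)$. No convergence as $\mu\to0$ is assumed for now.

Fix $w\in\mathbb R^m$ and $q>0$, and define
$$r(x,\varepsilon,\mu)=F(x,\mu)-\varepsilon w-\pi\big(F(x,\mu)-\varepsilon w\big),\qquad \Delta=\|r\|^2,$$
$$P(x,\varepsilon,\mu)=f(x,\mu)+\frac1{2\varepsilon}\,\frac{\Delta}{1-q\Delta}\qquad(\varepsilon,\mu>0,\ q\Delta<1).$$
Let $\sigma>0$, and let $\beta,\rho$ be gauges on $[0,\bar\varepsilon]$, where $\bar\varepsilon\le\varepsilon_0$ and $\rho(\bar\varepsilon)\le\varepsilon_0$. We minimize
$$f_\sigma(x,\varepsilon)=\begin{cases}f(x)&\text{if }\varepsilon=0,\ x\in\Omega,\\ P(x,\varepsilon,\rho(\varepsilon))+\sigma\beta(\varepsilon)&\text{if }\varepsilon>0,\ q\Delta(x,\varepsilon,\rho(\varepsilon))<1,\\ \infty&\text{otherwise}\end{cases} \tag{2.2}$$
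over $X\times[0,\bar\varepsilon]$. For $\rho(\varepsilon)=\varepsilon$, this is the function of [10, sections 5 and 7]. With $t=\varepsilon(1-q\Delta)^2$, we have
$$P_x=f_x+\frac{F_x^Tr}{t},\qquad P_\mu=f_\mu+\frac{r^TF_\mu}{t},\qquad P_\varepsilon=-\frac{w^Tr}{t}-\frac{\Delta}{2\varepsilon^2(1-q\Delta)}. \tag{2.3}$$

We study two exactness properties.

**(E1)** At each $(x,\varepsilon)\in X\times(0,\bar\varepsilon]$ where $f_\sigma$ is finite, the distance from $-\nabla f_\sigma(x,\varepsilon)$ to the normal cone of $X\times[0,\bar\varepsilon]$ is at least 1.

**(E2)** The local (respectively, global) minimizers of $f_\sigma$ with finite value are exactly the points $(x^*,0)$ with $x^*$ a local (respectively, global) minimizer of (2.1).

Property (E1) excludes Kuhn–Tucker points with $\varepsilon>0$. Every local minimizer with finite value then has the form $(x^*,0)$, and $x^*$ is a local minimizer of (2.1) because $f_\sigma(\cdot,0)=f$ on $\Omega$. Thus (E1) implies the conclusion of [10, Theorem 2.1], and (E2) adds the converse.

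Call $(x,\varepsilon,\mu)\in X\times(0,\varepsilon_0]^2$ *nearly stationary* if $q\Delta<1$ and $\operatorname{dist}(0,P_x+N(x))\le1$.

**LEMMA 2.1.** *Property* (E1) *holds if*
$$\sigma\beta'(\varepsilon)\ge1+|P_\varepsilon+\rho'(\varepsilon)P_\mu| \tag{2.4}$$
*at every nearly stationary triple $(x,\varepsilon,\rho(\varepsilon))$ with $\varepsilon\le\bar\varepsilon$.*

*Proof.* If the triple is not nearly stationary, the $x$-components already give a distance greater than 1. Otherwise $\partial f_\sigma/\partial\varepsilon\ge1$, while the normal cone of $[0,\bar\varepsilon]$ at $\varepsilon>0$ lies in $[0,\infty)$. ∎

## 3. The nondegenerate and the piecewise affine case

In this section $\rho(\varepsilon)=\varepsilon$, all functions are evaluated at $\mu=\varepsilon$, and $U=\{(x,\varepsilon)\in X\times(0,\bar\varepsilon]\mid q\Delta<1\}$. We use the following condition.

$(\mathrm H_s)$ There are $c>0$ and $R\ge0$ with $qR^2\bar\varepsilon^2<1$ such that
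$$\operatorname{dist}(0,F_x^Tr+N(x))\ge c\|r\|\quad\text{for all }(x,\varepsilon)\in U\text{ with }\|r\|>R\varepsilon.$$

**THEOREM 3.1.** *Suppose that $f_x,f_\mu,F_\mu$ are bounded on $U$, that $(\mathrm H_s)$ holds, and that $\inf\beta'>0$. Then* (E1) *holds for all sufficiently large $\sigma$.*

*Proof.* Put $\lambda=r/t$ at a nearly stationary triple. If $\|r\|>R\varepsilon$, then $c\|\lambda\|\le1+\|f_x\|$. Otherwise $\|\lambda\|\le R(1-qR^2\bar\varepsilon^2)^{-2}$. Hence
$$P_\varepsilon+P_\mu=f_\mu+\lambda^T(F_\mu-w)-\tfrac12(1-q\Delta)^3\|\lambda\|^2$$
is bounded on these triples, and Lemma 2.1 applies. ∎

**PROPOSITION 3.2.** *Let $C=\{0\}$, and let $\mathcal A\subseteq X\times\mathbb R^{m\times n}$ be a compact set containing $(x,F_x(x,\varepsilon))$ for all $(x,\varepsilon)\in U$. Suppose that for each $(x,A)\in\mathcal A$ the matrix $A$ has rank $m$ and there is an $h$ with $Ah=0$ and $x+h\in\operatorname{int}X$. Then $(\mathrm H_s)$ holds with $R=0$.*

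*Proof.* Otherwise compactness gives $(x,A)\in\mathcal A$, a unit vector $e$, and $\nu\in N(x)$ with $A^Te+\nu=0$. Then $\nu^Th=0$, which forces $\nu=0$ because $x+h$ is interior. This contradicts the rank condition. ∎

For smooth data, take for $\mathcal A$ the graph of $F'$ over the compact set $D'$ of [10, (2.7)]. This recovers [10, Theorem 2.1].

Piecewise affine constraints need no qualification. Let $F$ be computed by
$$z_j=a_j(x,|z_1|,\dots,|z_{j-1}|)\quad(j=1,\dots,k),\qquad F(x)=a(x,|z_1|,\dots,|z_k|) \tag{3.1}$$
with affine $a_j$ and $a$. We regularize by replacing each $|z|$ with $\mu\theta(z/\mu)$, where $\theta\in C^1(\mathbb R)$ and both $\theta(s)-|s|$ and $s\theta'(s)-|s|$ are bounded. The choices $\theta(s)=s^2/(1+|s|)$ and $\theta(s)=\log(e^s+e^{-s})$ give the recipes of [10, Table 1] for $|\cdot|$ and for max and min.

**PROPOSITION 3.3.** *For this regularization $F_\mu$ is bounded, and $(\mathrm H_s)$ holds if $q$ is sufficiently large and $q\bar\varepsilon^2$ is sufficiently small.*

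*Proof.* The constants in $O(\cdot)$ will not depend on $x,\varepsilon,q,R$. Let $\tilde z_j$ be the regularized intermediate results. Since $\theta'$ and $\theta(s)-s\theta'(s)$ are bounded, induction gives
$$\tilde z_j=z_j+O(\varepsilon),\qquad F(x,\varepsilon)=F(x)+O(\varepsilon),\qquad F_\mu=O(1).$$

Let $(x,\varepsilon)\in U$ and $\|r\|>R\varepsilon$ with $R\ge1$. Then $d(F(x))=O(\|r\|)$. Choose signs $s_j$ with $s_jz_j=|z_j|$, and consider the following linear system in $(y,\zeta)$:
$$\begin{gathered}y\in X,\qquad \xi:=a(y,s_1\zeta_1,\dots,s_k\zeta_k)\in C,\\ \zeta_j=a_j(y,s_1\zeta_1,\dots,s_{j-1}\zeta_{j-1})\ \text{ for all }j,\qquad \zeta_j=0\ \text{ if }|z_j|\le\|r\|.\end{gathered}$$
The point $(x,z)$ violates it by $O(\|r\|)=O(q^{-1/2})$. Only finitely many such systems occur, and by Farkas' lemma an inconsistent one stays inconsistent under small changes of its right-hand side. So the system is consistent if $q$ is large.

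By Hoffman's theorem [9], the distance to the solution set of a consistent linear system is at most a constant times the violation. Hence there is a solution with $\|y-x\|+\|\zeta-z\|=O(\|r\|)$. Distinguishing the cases $|z_j|\le\|r\|$ and $|z_j|>\|r\|$, we get $\zeta_j-z_j=O(|z_j|)$ for all $j$.

With $\theta_j'=\theta'(\tilde z_j/\varepsilon)$ we have $\theta'_jz_j=|\tilde z_j|+O(\varepsilon)=s_jz_j+O(\varepsilon)$. Therefore $(\theta_j'-s_j)(\zeta_j-z_j)=O(\varepsilon)$. By induction and the chain rule, the derivative of $\tilde z_j$ in the direction $y-x$ is $\zeta_j-z_j+O(\varepsilon)$, and
$$F_x(x,\varepsilon)(y-x)=\xi-(F(x,\varepsilon)-\varepsilon w)+O(\varepsilon).$$
Since $\xi\in C$, the projection inequality gives, for every $\nu\in N(x)$,
$$(F_x^Tr+\nu)^T(y-x)\le-\|r\|^2+O(\varepsilon\|r\|).$$
The right-hand side is at most $-\|r\|^2/2$ if $R$ is large. As $\|y-x\|=O(\|r\|)$, this proves $(\mathrm H_s)$. ∎

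## 4. Critical values of definable families

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and in which every subset of $\mathbb R$ is a finite union of points and intervals. A function is definable if its graph is. Suprema, limits, derivatives, and inverses of definable functions are definable, also with parameters. We use four standard facts [6, 8].

- *Monotonicity.* Outside a finite set, a definable function of one variable is $C^1$, with a derivative of constant sign (possibly zero) on each remaining interval.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Uniform finiteness.* The sets in a definable family have a bounded number of connected components.
- *Cell decomposition.* A definable function on $(0,a)^2$ is continuous on some set $\{(\varepsilon,s)\mid0<\varepsilon\le a',\ 0<s\le\kappa(\varepsilon)\}$, where $\kappa$ is positive, continuous, and definable.

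In particular, definable functions have one-sided limits in $[-\infty,\infty]$, and a definable condition on $\varepsilon$ either holds for all small $\varepsilon>0$ or fails for all of them. A positive definable function with limit $0$ at $0$ is a gauge near $0$. If $g$ is definable with $g(0+)=0$ and $b$ is a definable gauge, l'Hôpital's rule gives
$$\lim_{s\to0}g'(s)/b'(s)=\lim_{s\to0}g(s)/b(s). \tag{4.1}$$

We also use the following *threshold principle*. Suppose that, for each small $\varepsilon$, a definable condition on $(\varepsilon,\mu)$ holds for all sufficiently small $\mu>0$. Then there is a definable gauge $\rho_0(\varepsilon)\le\varepsilon$ such that it holds for small $\varepsilon$ and $0<\mu\le\rho_0(\varepsilon)$. Indeed, take half the supremum of all $\mu'\le\varepsilon$ such that it holds on $(0,\mu']$.

Finally, if a curve $x(s)$ in $X$ is differentiable at an interior parameter $s$, then
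$$\nu^Tx'(s)=0\quad\text{for all }\nu\in N(x(s)), \tag{4.2}$$
because $\nu^Tx(\cdot)$ is maximal at $s$.

The first lemma is a form of the uniform growth bound in [8]; we include a proof.

**LEMMA 4.1.** *Let $H\ge0$ be definable on $(0,a)^2$, with $H(\varepsilon,0+)=0$ for every $\varepsilon$. Then there is a definable gauge $b$ such that, for each small $\varepsilon$, $H(\varepsilon,\mu)=o(b(\mu))$ as $\mu\to0$.*

*Proof.* Let $\chi(\varepsilon,s)>0$ be the supremum of all $\mu<a$ with $H(\varepsilon,\cdot)\le s$ on $(0,\mu]$. Apply cell decomposition to $\chi$, where we may assume $\kappa(\varepsilon)\le\varepsilon$. For small $s$, the set $\{\varepsilon\in(0,a']\mid\kappa(\varepsilon)\ge s\}$ is compact and nonempty, so $\chi(\cdot,s)$ has a positive minimum $\chi_0(s)$ on it.

The gauge $\tau(s)=\frac12\min(s,\chi_0(s))$ satisfies $H(\varepsilon,\tau(s))\le s$ for each fixed $\varepsilon\le a'$ and all small $s$. Take $b=\sqrt{\tau^{-1}}$, where $\tau^{-1}$ is the inverse function. ∎

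**Assumptions.** In the rest of this section and in section 5 we assume $(\mathrm H_d)$ and $(\mathrm H_b)$. Condition $(\mathrm H_r)$ is assumed only where stated.

$(\mathrm H_d)$ The functions $f(x,\mu)$ and $F(x,\mu)$ are definable in one o-minimal structure.

$(\mathrm H_b)$ There are $\delta,M>0$ such that $\|x\|\le M$ and $|f(x,\mu)|\le M$ on
$$Z=\{(x,\mu)\in X\times[0,\varepsilon_0]\mid d(F(x,\mu))\le\delta\}.$$

$(\mathrm H_r)$ The functions $\mu f_\mu$ and $\sqrt\mu\,F_\mu$ are bounded on $Z\cap\{\mu>0\}$.

For $p=(t,e,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$, put
$$G(x,p,\mu)=tf(x,\mu)+\tfrac12\|r(x,e,\mu)\|^2+z^Tx.$$
For $0<\varepsilon,\mu\le\varepsilon_0$, we collect critical values in the set
$$V(\varepsilon,\mu)=\{G(x,p,\mu)\mid(x,\mu)\in Z,\ \|p\|_\infty\le\varepsilon,\ 0\in G_x+N(x)\}.$$
These sets form a definable family and increase with $\varepsilon$. By $(\mathrm H_b)$, the derivative $G_p=(f,-w^Tr,x)$ is uniformly bounded at all points involved.

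**LEMMA 4.2.** *There is an integer $L$ such that no set $V(\varepsilon,\mu)$ contains $L$ points with mutual distances greater than $\varepsilon$.*

*Proof.* For $s\in V(\varepsilon,\mu)$, choose $x$ and $p$ realizing the value $s$, definably in $(s,\varepsilon,\mu)$. Fix $\varepsilon,\mu$ and differentiate $G(x(s),p(s),\mu)=s$. By (4.2),
$$1=G_p^Tp'(s)$$
for all but finitely many $s\in V(\varepsilon,\mu)$.

The sets where $p_i'>0$ and where $p_i'<0$ have a number of components bounded independently of $\varepsilon,\mu$. The integral of $|p_i'|$ over each component is at most $2\varepsilon$. Since $G_p$ is bounded, $V(\varepsilon,\mu)$ has measure at most $L_1\varepsilon$ for a constant $L_1$. It also has at most $L_2$ components for a constant $L_2$. Any integer $L>L_1+L_2$ will do. ∎

**THEOREM 4.3.** (a) *There are $\gamma>0$ and a definable gauge $\rho_0(\varepsilon)\le\varepsilon$ such that*
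$$V(\varepsilon,\mu)\cap[L\varepsilon,\gamma]=\emptyset \tag{4.3}$$
*for all small $\varepsilon$ and $0<\mu\le\rho_0(\varepsilon)$.*

(b) *Under $(\mathrm H_r)$, there is a $\gamma>0$ such that* (4.3) *holds for all small $\varepsilon$ and $\mu=\varepsilon$.*

*Proof.* (a) Let $A(\varepsilon)$ be the set of limits of sequences $s_k\in V(\varepsilon,\mu_k)$ with $\mu_k\to0$. These sets are closed, form a definable family, and increase with $\varepsilon$. For $s\in A(\varepsilon)$, the definable function $\min\{1,\operatorname{dist}(s,V(\varepsilon,\mu))\}$ has a limit as $\mu\to0$, which must be $0$. Thus finitely many points of $A(\varepsilon)$ can be approximated within a single set $V(\varepsilon,\mu)$. By Lemma 4.2, $A(\varepsilon)$ contains no $L$ points with mutual distances greater than $\varepsilon$.

Consequently $A(\varepsilon)$ contains no interval of length $L\varepsilon$, and $A_0=\bigcap_\varepsilon A(\varepsilon)$ is finite. Choose $\gamma>0$ with $A_0\cap(0,\gamma]=\emptyset$.

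Suppose that $A(\varepsilon)$ meets $[L\varepsilon,\gamma]$ for arbitrarily small $\varepsilon$. Then, for small $\varepsilon$, there is a continuous definable selection $a(\varepsilon)\in A(\varepsilon)\cap[L\varepsilon,\gamma]$. Its limit lies in $A_0\cap[0,\gamma]$ and so equals $0$. Since $a(\varepsilon')\in A(\varepsilon)$ for $\varepsilon'\le\varepsilon$, continuity gives $(0,a(\varepsilon)]\subseteq A(\varepsilon)$, a contradiction.

Hence $A(\varepsilon)\cap[L\varepsilon,\gamma]=\emptyset$ for each small $\varepsilon$. By compactness of the interval, (4.3) holds for all sufficiently small $\mu$. The threshold principle supplies $\rho_0$.

(b) Let $B$ be the set of limits of sequences $s_k\in V(\varepsilon_k,\varepsilon_k)$ with $\varepsilon_k\to0$. The same approximation argument shows that $B$ has fewer than $L$ points. Choose $\gamma>0$ with $B\cap(0,\gamma]=\emptyset$. We show that, after increasing $L$ (which preserves Lemma 4.2 and part (a)), the assertion holds; from then on $L$ denotes this larger value.

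Let $h(\varepsilon)$ be the supremum of $V(\varepsilon,\varepsilon)\cap(0,\gamma]$, or $0$ if this set is empty. We must prove $h=O(\varepsilon)$. Otherwise $h/\varepsilon\to\infty$, and we can choose definable $x(\varepsilon),p(\varepsilon)$ realizing values
$$g(\varepsilon)=G(x(\varepsilon),p(\varepsilon),\varepsilon)\in V(\varepsilon,\varepsilon)\cap[h(\varepsilon)/2,\gamma].$$
Then $g/\varepsilon\to\infty$, and $g(0+)=0$ by the choice of $\gamma$.

By (4.1), $p'$ is bounded near $0$. Moreover $|t|\le\varepsilon$ and $\|r\|^2=2g+O(\varepsilon)=O(g)$. Using (4.2) and $(\mathrm H_r)$, we obtain
$$g'=G_p^Tp'+tf_\mu+r^TF_\mu=O(1)+O\big(\sqrt{g/\varepsilon}\big)=O\big(\sqrt{g/\varepsilon}\big).$$
Thus $(\sqrt g)'=O(\varepsilon^{-1/2})$. Integration gives $g=O(\varepsilon)$, a contradiction. ∎

## 5. The exactness proof

Property (E1) will need no relation between the regularization and the original data. For (E2) we use the following condition. It holds for every feasible program whose regularization is continuous on $X\times[0,\varepsilon_0]$.

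$(\mathrm H_l)$ The set $\Omega$ is nonempty, and $f(x,\mu)$ and $d(F(x,\mu))$ are lower semicontinuous on $X\times[0,\varepsilon_0]$.

**LEMMA 5.1.** *Let $(x(s),\varepsilon(s),\mu(s))$, $0<s<a$, be a definable curve of nearly stationary triples along which $x$ and the value $v(s)$ of $P$ are bounded. Then*
$$H(s)=s+|v(s)-v(0+)|+\|x(s)-x(0+)\|_1 \tag{5.1}$$
*is a definable gauge near $0$, and $1+|P_\varepsilon\varepsilon'+P_\mu\mu'|\le H'$ for small $s$.*

*Proof.* By monotonicity, $H'=1+|v'|+\|x'\|_1$ near $0$. We have $v'=P_x^Tx'+P_\varepsilon\varepsilon'+P_\mu\mu'$. Near stationarity and (4.2) give $|P_x^Tx'|\le\|x'\|\le\|x'\|_1$. ∎

We come to the main result. The gauges $\rho$ and $\beta$ in it need not be definable.

**THEOREM 5.2.** *Assume $(\mathrm H_d)$ and $(\mathrm H_b)$, and let $q$ be sufficiently large.*

(a) *There are $\varepsilon_1>0$ and definable gauges $\rho_0,\beta_0$ on $[0,\varepsilon_1]$ such that* (E1) *holds whenever $\bar\varepsilon\le\varepsilon_1$ and*
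$$\rho\le\rho_0,\qquad\sigma\beta'\ge(\beta_0+\beta_0\circ\rho)'\quad\text{on }(0,\bar\varepsilon]. \tag{5.2}$$

(b) *Under $(\mathrm H_r)$, there are $\varepsilon_1>0$ and a definable gauge $\beta_0$ on $[0,\varepsilon_1]$ such that* (E1) *holds with $\rho(\varepsilon)=\varepsilon$ whenever $\bar\varepsilon\le\varepsilon_1$ and $\sigma\beta'\ge\beta_0'$ on $(0,\bar\varepsilon]$.*

(c) *Under $(\mathrm H_l)$, one can choose $\varepsilon_1$ and $\beta_0$ in* (a) *and* (b) *so that* (E2) *holds as well.*

*Proof.* Take $L$, $\gamma$ and, in case (a), $\rho_0$ from Theorem 4.3. Fix $q\ge\max(1/\gamma,4/\delta^2)$. We decrease $\varepsilon_1$ finitely many times without further mention. If $\varepsilon\|w\|\le\delta/2$, then $q\Delta<1$ implies $(x,\mu)\in Z$.

Let $T$ be the definable set of nearly stationary triples with $\varepsilon\le\varepsilon_1$ and with $\mu\le\rho_0(\varepsilon)$ in case (a), $\mu=\varepsilon$ in case (b). Suprema over empty sets are taken to be $0$.

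*Step 1. $P$ is bounded on $T$.* At a point of $T$ there is a $u$ with $\|u\|\le1$ and $0\in P_x+u+N(x)$. Multiplying by $t=\varepsilon(1-q\Delta)^2$ gives $0\in G_x+N(x)$ for $p=(t,\varepsilon,tu)$. Hence $s=G(x,p,\mu)$ belongs to $V(\varepsilon,\mu)$, and $|s-\Delta/2|\le2M\varepsilon$.

Since $\Delta<\gamma$, we have $s\le\gamma$ for small $\varepsilon_1$. Now (4.3) forces $s<L\varepsilon$, so
$$\Delta\le(2L+4M)\varepsilon\quad\text{on }T.$$
We may therefore assume $q\Delta\le1/2$ on $T$, and $P$ is bounded there. By (2.3), $P_\varepsilon$ is bounded on $T$ for each fixed $\varepsilon$. Since $x$ stays in a compact subset of $X$, $P_\mu$ is bounded on $T$ for each fixed $(\varepsilon,\mu)$. The suprema below are thus finite.

*Step 2. A bound for $P_\mu$ in case* (a). Let $\varphi(\varepsilon,\mu)$ be the supremum of $|P_\mu|$ over all $x$ with $(x,\varepsilon,\mu)\in T$. Whenever such $x$ exist, choose one, definably in $(\varepsilon,\mu)$, with $|P_\mu|\ge\varphi/2$.

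For fixed $\varepsilon$, such $x$ exist either for all small $\mu$ or for no small $\mu$. In the first case, Lemma 5.1 with the curve parameter $\mu$ gives a function $H(\varepsilon,\mu)$. Put $H=\mu$ wherever this leaves $H$ undefined. By (5.1), $H$ is definable in both variables. For each $\varepsilon$, we have $\varphi\le2H_\mu$ for small $\mu$.

Lemma 4.1 and (4.1) now give a single definable gauge $b$ such that, for each small $\varepsilon$, $\varphi(\varepsilon,\mu)\le b'(\mu)$ for all sufficiently small $\mu$. By the threshold principle we can decrease $\rho_0$, and with it $T$, so that
$$|P_\mu|\le b'(\mu)\quad\text{on }T. \tag{5.3}$$

*Step 3. Proof of* (E1). If $T$ has no points with small $\varepsilon$, then (2.4) is vacuous and we put $b_1(\varepsilon)=\varepsilon$. Suppose otherwise.

In case (a), choose a definable curve $(x(\varepsilon),\varepsilon,\mu(\varepsilon))$ in $T$ on which $|P_\varepsilon|$ is at least half its supremum for the given $\varepsilon$. Then $\mu(\cdot)$ is a gauge near $0$. By Lemma 5.1 and (5.3),
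$$1+|P_\varepsilon|\le H'+(b\circ\mu)'$$
along the curve. With the definable gauge $b_1=2(H+b\circ\mu)$, we get $1+|P_\varepsilon|\le b_1'(\varepsilon)$ on all of $T$. For any gauge $\rho\le\rho_0$, it follows that
$$1+|P_\varepsilon+\rho'P_\mu|\le b_1'+(b\circ\rho)'$$
at all triples $(x,\varepsilon,\rho(\varepsilon))\in T$.

In case (b), put $b=0$. Choose a definable curve $(x(\varepsilon),\varepsilon,\varepsilon)$ in $T$ on which $|P_\varepsilon+P_\mu|$ is at least half its supremum. Lemma 5.1 gives $1+|P_\varepsilon+P_\mu|\le b_1'$ on $T$, with $b_1=2H$.

By Lemma 2.1, parts (a) and (b) hold for every definable gauge $\beta_0$ with $\beta_0'\ge b'+b_1'$.

*Step 4. Proof of* (E2). Let $W(\varepsilon)$ be the set of all $(x,\mu)\in X\times(0,\varepsilon]$ with $q\Delta<1$ and $P(x,\varepsilon,\mu)\le M$. Define
$$\eta(\varepsilon)=\varepsilon+\sup_{(x,\mu)\in W(\varepsilon)}\ \inf_{y\in\Omega}\ \max\{\|x-y\|,\ f(y)-f(x,\mu)\}.$$
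This function is finite, positive, and definable.

To see that $\eta(0+)=0$, let $\varepsilon_k\to0$ and $(x_k,\mu_k)\in W(\varepsilon_k)$. Then $\Delta\le4M\varepsilon_k$, so $d(F(x_k,\mu_k))\to0$. Along a subsequence, $x_k\to y\in X$. By $(\mathrm H_l)$, we have $y\in\Omega$ and $f(y)\le\liminf f(x_k,\mu_k)$. The infimum above therefore tends to $0$ along this subsequence, which proves the claim.

Thus $\eta$ is a gauge near $0$. Take $\beta_0=b+b_1+\eta$, so that $\sigma\beta\ge\eta$ in both cases. Let $\varepsilon>0$ and let $f_\sigma(x,\varepsilon)$ be finite. Since $\rho(\varepsilon)\le\varepsilon$, either $f_\sigma(x,\varepsilon)>M\ge\sup_\Omega f$, or there is a $y\in\Omega$ with
$$\|x-y\|<\eta(\varepsilon),\qquad f(y)<f(x,\rho(\varepsilon))+\eta(\varepsilon)\le f_\sigma(x,\varepsilon).$$
In both cases $f_\sigma(x,\varepsilon)$ exceeds a feasible value of $f$. This proves the assertion on global minimizers.

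If $x^*$ is a local minimizer of (2.1) and $(x,\varepsilon)$ is close to $(x^*,0)$, then the point $y$ is close to $x^*$, and both cases give $f_\sigma(x,\varepsilon)>f(x^*)$. Together with $f_\sigma(\cdot,0)=f$ on $\Omega$, this shows that $(x^*,0)$ is a local minimizer. The reverse implication follows from (E1). ∎

The gauges can be made explicit. A structure is *polynomially bounded* if each definable function of one variable is eventually bounded by a power; the semialgebraic and the globally subanalytic sets are examples [8]. The structure $\mathbb R_{\rm an,exp}$ is generated by the restricted analytic functions and exp. It is o-minimal, and each of its functions of one variable is eventually bounded by an iterate of exp [7].

On $[0,1]$, put
$$\ell(\varepsilon)=\frac1{1-\log\varepsilon},\qquad\beta_\infty=\sum_{k\ge1}2^{-k}\ell_k,$$
where $\ell(0)=0$ and $\ell_k$ is the $k$th iterate of $\ell$. We have $0\le\ell_k\le1$. From $0<\ell'\le\ell^2/\varepsilon^2$ and the chain rule, we get $0<\ell_k'\le\varepsilon^{-2}$. Hence $\beta_\infty$ is a gauge.

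**COROLLARY 5.3.** *Assume $(\mathrm H_d)$ and $(\mathrm H_b)$, and fix a sufficiently large $q$. Choose*

- *$\beta=\beta_\infty$ if the structure is $\mathbb R_{\rm an,exp}$;*
- *$\beta=\ell$, or $\beta(\varepsilon)=\varepsilon^{1/k}$ with $k$ sufficiently large, if it is polynomially bounded.*

*Let $\rho$ be the inverse function of $\beta$; under $(\mathrm H_r)$, one may take $\rho(\varepsilon)=\varepsilon$ instead. If $\bar\varepsilon$ is sufficiently small, then* (E1) *holds for all $\sigma\ge1$. Under $(\mathrm H_l)$, so does* (E2).

*Proof.* Let $b$ be a definable gauge, and apply the growth bounds to $s\mapsto1/b^{-1}(1/s)$.

In the polynomially bounded case, we get $b\le\varepsilon^{1/j}$ near $0$ for some integer $j$. By (4.1), $b'=O(\varepsilon^{1/j-1})$. Hence $b'=o(\beta')$ for $\beta=\ell$ and for $\beta=\varepsilon^{1/k}$ with $k>j$.

In $\mathbb R_{\rm an,exp}$, the identity $1/\ell^{-1}(1/s)=e^{s-1}$ gives $b\le\ell_j$ near $0$ for some $j$. Then $b=o(\ell_{j+1})$, so $b'=o(\ell_{j+1}')$ by (4.1). Hence $b'=o(\beta_\infty')$.

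Apply this to the identity, to $\beta_0$, and to $\rho_0^{-1}$. We obtain $\beta'\to\infty$, $\beta_0'=o(\beta')$, and, by integration, $\beta^{-1}\le\rho_0$ near $0$. For $\rho=\beta^{-1}$, we also have $(\beta_0\circ\rho)'=\beta_0'(\rho)/\beta'(\rho)\to0$. So the conditions of Theorem 5.2 hold for small $\bar\varepsilon$ and all $\sigma\ge1$. ∎

## 6. Examples

We take $w=0$ and $\varepsilon_0=1$ throughout.

**A discontinuous objective.** Minimize the number of nonzero components of $x$ over a bounded box, subject to any feasible system of polynomial equations and inequalities. The step function recipe of [10, Table 2] gives
$$f(x,\mu)=\sum_i\frac{|x_i|^3}{|x_i|^3+\mu^3}.$$
This function is semialgebraic, bounded, and lower semicontinuous at $\mu=0$, and $\mu|f_\mu|\le3n/4$. By Corollary 5.3, the function of [10] with $\beta=\ell$ satisfies (E1) and (E2) for large $q$, small $\bar\varepsilon$, and all $\sigma\ge1$.

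The remaining examples have $X\subseteq\mathbb R$ and $C=\{0\}$.

**No fixed power suffices for $\beta$.** Minimize $-x$ on $[-1,1]$ subject to $x^k=0$, where $k\ge2$, without regularization. The function $P$ is stationary in $x$ along the continuous curve determined by
$$kx^{2k-1}=\varepsilon(1-qx^{2k})^2,\qquad x>0,\quad qx^{2k}<1.$$
There $P_\varepsilon\sim-c\varepsilon^{\alpha-1}$, with $c>0$ and $\alpha=1/(2k-1)$.

If $\beta=\varepsilon^a$ with $a>\alpha$, then $\partial f_\sigma/\partial\varepsilon$ is negative on the curve for small $\varepsilon$. It either vanishes somewhere or remains negative at $\bar\varepsilon$. So there is a Kuhn–Tucker point with $\varepsilon>0$ for all $\sigma,q,\bar\varepsilon$. In particular, $\beta=\sqrt\varepsilon$ fails already for $k=2$, whereas Corollary 5.3 applies with $\beta=\ell$ for every $k$.

In the last three examples $f=0$, and we use one observation. Suppose that a continuous curve $(x(\varepsilon),\varepsilon)$, $0<\varepsilon\le\bar\varepsilon$, lies in a relatively open subset of $X\times(0,\bar\varepsilon]$ and minimizes $|F|$ on each $\varepsilon$-slice of that subset. Suppose also that $\Delta<1/q$ for small $\varepsilon$ and that $\Delta/\varepsilon\to\infty$ along the curve as $\varepsilon\to0$. Then $f_\sigma$ attains a finite minimum on the curve, and this point is a local minimizer with $\varepsilon>0$.

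**The hypotheses of [10] do not suffice.** On $X=[-2,2]$, regularize $F(x)=x$ by
$$F(x,\mu)=x-\mu\,\psi\Big(\frac{x-\mu^{1/3}}{\mu}\Big),\qquad\psi(s)=\frac{2s}{1+s^2}.$$
This regularization is semialgebraic and smooth for $\mu>0$, and $|F(x,\mu)-x|\le\mu$. It satisfies the assumptions on the data in [10, section 5], and the original constraint satisfies the Mangasarian–Fromovitz condition near the feasible set.

Let $\rho(\varepsilon)=\varepsilon$. For $x=\varepsilon^{1/3}+\varepsilon s$ with $0<s<1$, we have
$$F=\varepsilon^{1/3}+\varepsilon(s-\psi(s))>0.$$
The function $s-\psi(s)$ attains its minimum over $(0,1)$, and on the corresponding curve $\Delta\sim\varepsilon^{2/3}$. Hence there is a local minimizer with $\varepsilon>0$ for all $\beta,\sigma,q,\bar\varepsilon$. The gauge $\rho$ therefore cannot be omitted from Theorem 5.2(a).

**The exponent $1/2$ in $(\mathrm H_r)$ is sharp.** On $X=[0,1]$, take the recipe $F(x,\mu)=(x+\mu)^\alpha$ of [10, Table 1], with $0<\alpha<1/2$. Then $\mu^{1-\alpha}F_\mu$ is bounded. For $\rho(\varepsilon)=\varepsilon$, the curve $x=0$ has $\Delta=\varepsilon^{2\alpha}$ and gives a local minimizer with $\varepsilon>0$ for all parameter choices. So $\sqrt\mu$ cannot be replaced by a higher power of $\mu$.

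**Smoothness cannot replace definability.** On $[-1,1]$, the $C^\infty$ function $F(x)=e^{-1/|x|}(2+\sin x^{-2})$, with $F(0)=0$, has positive local minima with values tending to $0$. Without regularization, each local minimizer $x$ with $0<qF(x)^2<1$ gives a constant curve to which the observation applies. Thus (E1) fails for every choice of $\beta,\rho,\sigma,q,\bar\varepsilon$.
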